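# Convergence of Bayesian ReLU Networks to Gaussian Process Regression: Sharp Width Thresholds for Two Hidden Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide Bayesian neural networks are often studied through their Gaussian process limit. For a fixed data set, the error of this approximation is inversely proportional to the width. This rate does not tell us how wide a network must be when the number of observations, $N$, is also large. We settle this question, up to subpolynomial factors, for ReLU networks with two hidden layers, Gaussian noise, and inputs distributed uniformly on a cube of dimension $D\ge2$. The critical widths of the first and second layers are $N^{\alpha_1}$ and $N^{\alpha_2}$, where
$$\alpha_1=\frac{3D}{2(D+3)},\qquad \alpha_2=\frac{\max(6D,\,5D+4)}{6(D+3)}.$$
If both widths grow with larger exponents, the marginal likelihoods of the network and the Gaussian process agree asymptotically. If either grows with a smaller exponent, a single data set distinguishes the two models. In particular, the second layer can always be polynomially narrower than both the first layer and the number of observations.

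## 1 Introduction

A neural network with Gaussian weights converges to a Gaussian process (GP) as its hidden layers become wide (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). The limit is useful because Bayesian inference in the network is intractable, whereas GP regression has a closed-form posterior and marginal likelihood. Conclusions drawn from the limit are reliable only if the finite network is wide enough for the data set at hand.

Existing quantitative limit theorems describe the dependence on the width very precisely. Their constants, however, depend on the number of inputs and on the smallest eigenvalue of the kernel matrix, which tends to zero as the data fill the input space. They therefore leave open how the width has to scale with $N$, and whether the answer is the same for every layer.

We answer both questions for two hidden layers, the smallest depth at which layers can be compared. Each neuron leaves a kink in the network function, and the network differs detectably from a GP when these kinks make local statistics of the data too heavy-tailed. A first-layer kink is a hyperplane, so its effect can be accumulated across the whole domain. A second-layer kink is a rough surface, and its effect can be accumulated only over small patches. The two layers therefore have different thresholds.

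### 1.1 Our Contributions

- We prove that widths $N^{a_1}$ and $N^{a_2}$, with $a_1>\alpha_1$ and $a_2>\alpha_2$, make the network and the GP indistinguishable in total variation. This implies agreement of marginal likelihoods and of joint predictions.
- We prove matching lower bounds for each layer separately, using explicit tests.
- We show that the second layer changes behaviour at $D=4$. For $D\ge4$, its threshold is the effective dimension $d=N^{D/(D+3)}$. For $D=2$ and $D=3$, it is $d^{7/6}$ and $d^{19/18}$. The first layer always needs $d^{3/2}$ neurons.

| $D$ | 2 | 3 | 4 | 6 | $D\to\infty$ |
|---|---|---|---|---|---|
| First layer, $\alpha_1$ | $3/5$ | $3/4$ | $6/7$ | $1$ | $3/2$ |
| Second layer, $\alpha_2$ | $7/15$ | $19/36$ | $4/7$ | $2/3$ | $1$ |

*Table 1: Exponents of $N$ in the critical widths.*

### 1.2 Outline of the Paper

Section 2 defines the model and reviews related bounds. Section 3 proves that the stated widths suffice, and Section 4 proves that they are needed. Supporting lemmas are proved in the appendices.

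## 2 Background and Notation

### 2.1 Regression with a ReLU Network Prior

Fix $D\ge2$ and $\sigma>0$. Write $\bar x=(1,x)$ and $\phi(t)=\sqrt2\max(t,0)$. The network is
$$\psi_j(x)=\phi(w_j\cdot\bar x),\qquad g_k=\frac1{\sqrt{m_1}}\sum_{j=1}^{m_1}U_{kj}\psi_j,\qquad f=\frac1{\sqrt{m_2}}\sum_{k=1}^{m_2}o_k\,\phi(g_k),$$
with independent standard normal weights. We write $\psi=\phi(w\cdot\bar x)$ for a generic first-layer neuron. Throughout, $m_i=N^{a_i+o(1)}$ for fixed $a_1,a_2>0$.

The inputs $X=(x_1,\dots,x_N)$ are independent and uniform on $\Omega=[0,1]^D$. The outputs are $y=f(X)+\sigma\varepsilon$, with $\varepsilon\sim\mathcal N(0,I)$.

For a kernel $A$, let $\Phi(A)$ be the second-moment kernel of $\phi(g)$, where $g\sim\mathcal{GP}(0,A)$. Splitting $\phi$ into its odd and even parts gives
$$\Phi(A)\succeq A/2.\tag{1}$$
Define
$$K_0(x,x')=\bar x\cdot\bar x',\quad K_1=\Phi(K_0),\quad K_2=\Phi(K_1),$$
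$$\hat K_1=\frac1{m_1}\sum_j\psi_j\psi_j^\top,\qquad \hat K_2=\frac1{m_2}\sum_k\phi(g_k)\phi(g_k)^\top.$$
We use the same symbols for the corresponding matrices on $X$, and set
$$\Sigma_1=K_1+\sigma^2I,\quad \Sigma=K_2+\sigma^2I,\quad \bar\Sigma=\Phi(\hat K_1)+\sigma^2I,\quad \hat\Sigma=\hat K_2+\sigma^2I.$$

Let $P$, $\bar P$ and $P_\infty$ be the laws of $(X,y)$ when $y$ is conditionally a centred Gaussian with covariance $\hat\Sigma$, $\bar\Sigma$ and $\Sigma$ respectively. Thus $P$ is the finite network, $\bar P$ has an infinitely wide second layer, and $P_\infty$ is the GP limit.

### 2.2 Measuring the Quality of the Gaussian Process Approximation

We study the total variation distance $\mathrm{TV}=\mathrm{TV}(P,P_\infty)$. If $\mathcal B=dP/dP_\infty$ is the ratio of marginal likelihoods, then
$$\mathbb E_{P_\infty}|\mathcal B-1|=2\,\mathrm{TV},\qquad \mathbb E_{P_\infty}\min(1,\mathcal B)=\mathbb E_P\min(1,\mathcal B^{-1})=1-\mathrm{TV}.$$
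So $\mathcal B\to1$ in probability when $\mathrm{TV}\to0$, and the Bayes factor identifies the correct model when $\mathrm{TV}\to1$.

The distance also controls predictions. Split the observations into a training set and a test set. By the triangle inequality, the two joint posterior predictive distributions of the test outputs are at expected total variation distance at most $2\,\mathrm{TV}$, under either model.

### 2.3 Conventions

We use the scales
$$h=N^{-1/(D+3)},\qquad d=h^{-D}=Nh^3,\qquad \beta=\max\Big(2D,\frac{5D+4}3\Big).$$
Then $N^{\alpha_1}=d^{3/2}$ and $N^{\alpha_2}=h^{-\beta/2}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\tilde A=\Sigma^{-1/2}A\Sigma^{-1/2}$.

The symbol $\lesssim$ hides constants independent of $N$. For deterministic $b$, we write $V\prec b$ if $\|V\|_{L^q}\le C_{q,\epsilon}N^\epsilon b$ for all finite $q$ and all $\epsilon>0$. This relation is preserved by products, averages, conditional expectations, and maxima over polynomially many terms. A quantity or probability is *negligible* if it is $O(N^{-A})$ for every $A$. If $V\prec b$, then $|V|\le N^\epsilon b$ outside a negligible event. The variables we truncate have polynomially bounded moments, so such events contribute negligibly to expectations.

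For independent centred symmetric matrices $V_j$ of dimension at most $N$, we use the matrix Rosenthal inequality (Chen et al., 2012, Theorem A.1, after symmetrization). For $q\ge2$, it gives
$$\Big(\mathbb E\Big\|\sum_jV_j\Big\|^q\Big)^{1/q}\le C_q\log N\,\Big(\Big\|\sum_j\mathbb EV_j^2\Big\|^{1/2}+\big(\mathbb E\max_j\|V_j\|^q\big)^{1/q}\Big).\tag{2}$$
We also use the following consequence of Taylor's theorem and the equivalence of norms on polynomials. On an interval of length $L$, for $j<k$,
$$\sup|u^{(j)}|\le C_kL^{-j}\Big(\frac1L\int|u|+L^k\sup|u^{(k)}|\Big).\tag{3}$$

### 2.4 Spectrum of the Limiting Kernels

After division by $|\bar x||\bar x'|$, both $K_1$ and $K_2$ are rotation-invariant kernels on the sphere $S^D$. At even harmonic degrees $k$, the eigenvalues of the first are bounded above and below by multiples of $(1+k)^{-D-3}$ (Bach, 2017a). Those of the second are $O((1+k)^{-D-3})$ at all degrees (Bietti and Bach, 2021).

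Put $s=(D+3)/2$. The chart $x\mapsto\bar x/|\bar x|$, together with even extension from a hemisphere, gives two facts about the reproducing kernel Hilbert spaces (RKHSs).

- **(F1)** On any fixed bounded set, each $u\in H^s(\mathbb R^D)$ agrees with a function whose $K_1$-RKHS norm is $\lesssim\|u\|_{H^s}$.
- **(F2)** On $\Omega$, each function of $K_2$-RKHS norm at most one agrees with a function of $H^s(\mathbb R^D)$ norm $\lesssim1$.

If $\vartheta$ is the angle between $\bar x$ and $\bar x'$, then $K_1(x,x')=|\bar x||\bar x'|(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$ (Cho and Saul, 2009). On bounded sets, this gives
$$|\partial_x^jK_1(x,x')|\lesssim|x-x'|^{-j}.\tag{4}$$

### 2.5 Finite Width and Related Bounds

Hron et al. (2020) proved convergence of the posterior for a fixed data set. Favaro et al. (2023) and Trevisan (2023) obtained quantitative limit theorems for deep networks. The closest result to ours is that of Celli and Peccati (2025). For fixed inputs and layers of comparable width $m$, they prove a total variation bound of order $1/m$, with a constant depending on the number of inputs and the limiting covariance matrix. Celli (2026) makes the dependence on the network's hyperparameters explicit, and notes the difficulty of improving the dependence on the number of inputs. Joint limits of width and sample size have been analysed for linear networks (Hanin and Zlokapa, 2023) and for networks with shaped nonlinearities (Hanin and Jiang, 2026). We know of no published result that determines the exponents in Table 1.

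Burt et al. (2020, Section 4.1.2) bound the error of sparse GP approximations by drawing the outputs from the prior. This turns the error into a comparison of centred Gaussians whose covariances include the noise, and we use the same reduction. The quantity $\psi^\top\Sigma_1^{-1}\psi$ below is the ridge leverage of a random feature (Bach, 2017b; Avron et al., 2017). Our test functions are variants of ridgelets and curvelets (Candès and Donoho, 1999, 2004). The kurtosis of such coefficients was studied as a test of Gaussianity by Jin et al. (2005).

## 3 Upper Bounds on the Total Variation Distance

**Theorem 1.** *If $a_1>\alpha_1$ and $a_2>\alpha_2$, then*
$$\mathrm{TV}(P,P_\infty)\le N^{o(1)}\Big(\frac{N^{\alpha_1}}{m_1}+\frac{N^{\alpha_2}}{m_2}\Big)\longrightarrow0.$$

The argument has three steps.

1. We bound the error caused by a finite layer in terms of the overlap between two of its neurons.
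2. We dominate the inverse covariance matrix by finite differences. Overlaps then reduce to Gaussian integrals over a bounded number of points.
3. We estimate these integrals for each layer. For the second layer, almost all of them are very small, and we count the remaining ones.

### 3.1 A Limit Theorem for Random Covariance Matrices

The first lemma combines Lindeberg's replacement method with a second-moment calculation. If $I+W$ is not positive definite, we interpret $\mathcal N(0,I+W)$ as $\mathcal N(0,I)$.

**Lemma 2.** *Let $Z,Z',Z_1,\dots,Z_m$ be symmetric $N\times N$ matrices that are i.i.d. given a $\sigma$-field $\mathcal F$. Let $m=N^{a+o(1)}$ with $a>D/(D+3)$. Suppose that $\|Z\|_F\prec d$ and $\|\mathbb E[Z^2|\mathcal F]\|\prec d$, and put $W=m^{-1}\sum_j(Z_j-\mathbb E[Z|\mathcal F])$. Then $\|W\|\prec\sqrt{d/m}$ and, up to a negligible term,*
$$\mathbb E\,\mathrm{TV}\big(\mathbb E[\mathcal N(0,I+W)|\mathcal F],\ \mathcal N(0,I)\big)\lesssim m^{-1}\big(\mathbb E\langle Z,Z'\rangle^2\big)^{1/2}.$$
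*The hypotheses hold for $Z=bb^\top$ if $|b|^2\prec d$ and $\mathbb E[bb^\top|\mathcal F]\preceq I$.*

*Proof.* First let $\xi$ be a random symmetric matrix with $\|\xi\|_F\le1/2$, and let $\xi'$ be an independent copy. The Hermite coefficients of $\mathbb E\mathcal N(0,I+\xi)$ have generating function $\mathbb E\exp(t^\top\xi t/2)$. By Parseval's identity, its $\chi^2$-divergence from $\mathcal N(0,I)$ is
$$\sum_{k\ge1}\frac{(2k)!}{4^kk!^2}\,\|\mathrm{Sym}\,\mathbb E\xi^{\otimes k}\|_F^2\le\sum_{k\ge1}\mathbb E\langle\xi,\xi'\rangle^k.$$
Since $|\langle\xi,\xi'\rangle|\le1/4$,
$$\mathrm{TV}\big(\mathbb E\mathcal N(0,I+\xi),\mathcal N(0,I)\big)\le\|\mathbb E\xi\|_F+\big(\mathbb E\langle\xi,\xi'\rangle^2\big)^{1/2}.\tag{5}$$

Let $W_k$ be the partial sums of $W$. Inequality (2) gives $\max_k\|W_k\|\prec\sqrt{d/m}$. Condition on $\mathcal F$ and on $W_{k-1}$, where we may assume $\|W_{k-1}\|\le1/2$. After whitening by $A=(I+W_{k-1})^{-1/2}$, the next increment is $\xi=A(Z_k-\mathbb EZ)A/m$.

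The quantity $\mathbb E\langle Z,Z'\rangle^2$ is the squared Hilbert–Schmidt norm of the second-moment operator of $Z$. Centring decreases that operator, and $Z\mapsto AZA$ has norm at most two. Hence
$$\mathbb E\langle\xi,\xi'\rangle^2\le16\,m^{-4}\,\mathbb E\langle Z,Z'\rangle^2.$$
Replacing $\xi$ by zero when $\|\xi\|_F>1/2$ preserves this bound. It changes the mixture and the mean of $\xi$ by amounts that are negligible in expectation. Apply (5) and sum over $k$.

The last assertion follows by truncating $|b|^2$ in $Z^2=|b|^2bb^\top$. ∎

### 3.2 Bounding the Inverse Covariance by Finite Differences

Fix a small $\gamma>0$ and an integer $n\ge10/\gamma$. A bound with an extra factor $N^{O(\gamma)}$, on a quantity that does not depend on $\gamma$, implies the same bound in the sense of $\prec$. Write $\Delta_vu(x)=u(x+v)-u(x)$ and $\rho=|v|$.

**Lemma 3.** *There is a bounded cube $\Omega'\supset\Omega$ with the following property. On continuous functions $u$, the quadratic form $u(X)^\top\Sigma_1^{-1}u(X)$ is at most $C\log N$ times a sum of $O(\log N)$ non-random averages of forms of three types:*

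1. $\int_{\Omega'}u^2$;
2. $\rho^{-3}\sum_{x\in\Lambda}(\Delta_v^nu(x))^2$, *where $h\le\rho\le2$ and $\Lambda\subset\Omega'$ lies in a translated cubic lattice that has $v$ as a generator*;
3. $\sum_{i=1}^N(\Delta_v^nu(x_i))^2$, *where $h\le\rho\le2h$.*

We write the dominating form as $\int\lambda(u)^2\,d\mu(\lambda)$, and call the functionals $\lambda$ *probes*. By (1), twice this form also dominates $\Sigma^{-1}$.

The next lemma measures the response of the probes to a neuron. For points $\mathbf z=(z_1,\dots,z_4)$ and $S\subset[4]$, let $K_0[S]$ be the Gram matrix of $(\bar z_i)_{i\in S}$. Define
$$\pi_S=\det\big(I+\rho^{-2}K_0[S]\big)^{-1/2},\qquad B(\mathbf z)=\sum_{S\subset[4]}\rho^{-|S|/2}\pi_S,$$
with $\pi_\varnothing=1$.

**Lemma 4.** *Suppose $m_1\ge1/h$. Let $g\sim\mathcal{GP}(0,K_1)$, $\xi\sim\mathcal N(0,1)$ and $\psi$ be independent. For $t\in[0,1]$, put $F_t=\phi(g+\sqrt t\,\xi\psi)$.*

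*(a) Each $F\in\{\psi,\phi(g_1),F_t\}$ satisfies $F(X)^\top\Sigma_1^{-1}F(X)\prec d$.*

*(b) $\mathbb E(\Delta_v^nF_t(x))^2\prec\rho^3$.*

*(c) $\rho^{-6}\,\mathbb E\prod_{i=1}^4|\Delta_v^n\phi(g)(z_i)|\prec B(\mathbf z)$.*

### 3.3 Gaussian Integrals over a Bounded Number of Points

In the next lemma, $\mathcal P$ is a set of boundedly many distinct points in a fixed bounded region, and all matrices are restricted to $\mathcal P$.

**Lemma 5.** *(a) Suppose any three points of $\mathcal P$ have diameter at least $\rho\le2$. Then $\psi^\top K_1^{-1}\psi\lesssim|w|^2/\rho$. If also $m_1\rho\ge1$, then*
$$\|K_1^{-1/2}(\hat K_1-K_1)K_1^{-1/2}\|\prec(m_1\rho)^{-1/2}.$$

*(b) Let the nearest neighbour of $z\in\mathcal P$ be at distance $\delta$. Suppose the remaining points are at distance at least $R$, where $\delta\le R\lesssim1$. For $g\sim\mathcal{GP}(0,K_1)$, the conditional standard deviation of $g(z)$ given the other values is $\gtrsim\delta\sqrt R$. In particular, $K_1\succeq c\rho^3I$ if $\mathcal P$ is $\rho$-separated.*

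**Lemma 6.** *Let $H$ be continuous and positively homogeneous on a space of fixed dimension. Write $\mathcal H(\Gamma)=\mathbb E_{\mathcal N(0,\Gamma)}H$, and let $\Gamma_0$ be positive definite.*

*(a) On $\{I/4\preceq\Theta\preceq4I\}$, each derivative of $\Theta\mapsto\mathcal H(\Gamma_0^{1/2}\Theta\Gamma_0^{1/2})$ is $\lesssim\mathbb E_{\mathcal N(0,\Gamma_0)}|H|$.*

*(b) Suppose $\Gamma_0\succeq cI/N$. On an interval of length $L$, let $\Gamma_0/4\preceq\Gamma(t)\preceq4\Gamma_0$ and $\|\Gamma^{(j)}(t)\|\le C_jL^{-j}$ for all $j\ge0$. Then $|\partial_t^n\mathcal H(\Gamma(t))|\prec L^{-n}\mathbb E_{\mathcal N(0,\Gamma_0)}|H|$. The same bound holds, with an extra factor $N$, for each first partial derivative of $\mathcal H$.*

The comparison in (b) holds whenever one coordinate of a Gaussian vector moves, in $L^2$, by at most half its conditional standard deviation given the others. Indeed, each linear combination of the coordinates then moves by at most half its own norm.

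Lemmas 3–6 are proved in Appendix A.

### 3.4 The First Layer

A first-layer neuron affects the output through the nonlinear map $\Phi$. Let
$$M(t)=\Phi(K_1+t\psi\psi^\top),\qquad Z=M'(0),$$
and let $Z_j$ be the corresponding kernel for $\psi_j$. Define the Taylor remainder $E$ by
$$\Phi(\hat K_1)=K_2+\frac1{m_1}\sum_j(Z_j-\mathbb E_wZ)+E.\tag{6}$$

**Proposition 7.** *Suppose $m_1\ge d^{4/3}$.*

*(a) $\|\tilde Z\|_F\prec d$, $\ \|\mathbb E_w\tilde Z^2\|\prec d$, and $\mathbb E\langle\tilde Z_1,\tilde Z_2\rangle^2\prec d^3$.*

*(b) $\|\tilde E\|_F\prec d^{3/2}/m_1$.*

*(c) If $\ell\in\mathbb R^N$ depends only on $X$ and $\ell^\top\Sigma\ell\lesssim1$, then*
$$\mathbb E_w|\ell^\top Z\ell|\prec1,\qquad \big(\tfrac12(\ell^\top\psi)^2-\ell^\top Z\ell\big)_+\prec\sqrt d.$$

*(d) $\mathrm{TV}(\bar P,P_\infty)\prec d^{3/2}/m_1$.*

*Proof.* The matrix $Z$ need not be positive semi-definite, so we first construct a matrix that dominates it.

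Each entry of $M(t)$ depends on a block of size at most two. On this block $\psi\psi^\top\preceq C|w|^2K_1$, by Lemma 5(a) with $\rho=1$. Put $t_0=N^{-\gamma}$. Outside the negligible event $|w|^2>N^{\gamma/2}$, Lemma 6(a) gives $\|M^{(k)}(t)\|\lesssim N^{1+k\gamma/2}$ on $[0,t_0]$. Apply (3), with $k$ large, to the non-negative functions $t\mapsto q^\top M(t)q$, for $q\in\mathbb R^N$. For all $t\in[0,t_0]$ we obtain
$$\pm M'(t),\ \pm M''(t)\ \preceq\ CN^{2\gamma}Y,\qquad Y=\frac1{t_0}\int_0^{t_0}M(t)\,dt+\frac IN.\tag{7}$$
Since $M(t)=\mathbb E[F_tF_t^\top|X,w]$, Lemma 4(a) gives $\operatorname{tr}\tilde Y\prec d$.

We next show that
$$\|\mathbb E_w\tilde Y\|\prec N^{D\gamma}.\tag{8}$$
Apply Lemma 3 to the functions $\mathbb E[VF_t]$, where $\mathbb EV^2\le1$. It then suffices, for each form in that lemma, to bound the operator with kernel $\mathbb E\lambda(F_t)\lambda'(F_t)$ on its weighted set of probes. For type 1 the norm is $O(1)$.

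For types 2 and 3, every entry is $\prec\rho^3$ by Lemma 4(b). Suppose two probes are based at distance at least $N^\gamma\rho$. Given $\xi$, the product $F_t(x)F_t(x')$ is a homogeneous function of the Gaussian vector $(g(x),g(x'),w\cdot\bar x,w\cdot\bar x')$. In each of its two independent blocks, the conditional standard deviations are $\gtrsim|x-x'|$, by (1). Lemma 6(b) and (4) therefore apply as $x$ moves along a segment of length $cN^\gamma\rho$ parallel to $v$. They show that the entry is $\prec N^{-\gamma n}\le N^{-10}$.

The probes have total weight $O(N)$. Those within distance $N^\gamma\rho$ of a given probe have weight $\prec N^{D\gamma}\rho^{-3}$. Bounding the operator norm by the largest weighted row sum proves (8).

(a) If $\pm A\preceq A_0$, then $A=A_0^{1/2}UA_0^{1/2}$ for some $U$ with $\|U\|\le1$. Hence $\|A\|_F\le\operatorname{tr}A_0$ and $A^2\preceq(\operatorname{tr}A_0)A_0$. If also $\pm A'\preceq A_0'$, then $|\langle A,A'\rangle|\le\langle A_0,A_0'\rangle$. With (7) and (8), these facts give the first two bounds. For the third,
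$$\mathbb E\langle\tilde Y_1,\tilde Y_2\rangle^2\prec d^2\big(1+\mathbb E\|\mathbb E_w\tilde Y\|_F^2\big)\prec N^{D\gamma}d^3.$$

(b) Applying Lemma 3 in each variable gives
$$\|\tilde E\|_F^2\lesssim\iint\big((\lambda\otimes\lambda')E\big)^2\,d\mu(\lambda)\,d\mu(\lambda').$$
Among any three points used by two probes, two belong to the same probe and are at least $h$ apart. Use Lemma 5(a) with $\rho=h$, and Lemma 6(a) with $H=\lambda(\phi(g))\lambda'(\phi(g))$. Taylor's theorem gives
$$|(\lambda\otimes\lambda')E|\prec(m_1h)^{-1}s_\lambda s_{\lambda'},\qquad s_\lambda^2=\mathbb E\lambda(\phi(g))^2.$$
By Lemma 4(b), $\int s_\lambda^2\,d\mu\prec d$. Therefore $\|\tilde E\|_F\prec d/(m_1h)$, and $1/h\le\sqrt d$ because $D\ge2$.

(c) The first bound follows from (7) and (8). For the second, (1) gives $\ell^\top M(t)\ell\ge t(\ell^\top\psi)^2/2$. On the event where (7) holds, Taylor's theorem then yields
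$$\tfrac t2(\ell^\top\psi)^2\le C+t\,\ell^\top Z\ell+Ct^2N^{2\gamma}\operatorname{tr}\tilde Y.$$
Take $t=d^{-1/2}$.

(d) By Lemma 2 and (a), the whitened linear term in (6) has norm at most $1/2$ outside a negligible event, and contributes $\prec d^{3/2}/m_1$ to the distance. By (5) with deterministic $\xi$, adding $E$ costs $\lesssim\|\tilde E\|_F$. ∎

### 3.5 The Second Layer

For the second layer, Lemma 2 requires the fourth moment of the overlap of two neurons. We expand it over quadruples of probes.

For $\mathbf z\in\Lambda^4$, let $\delta_i\le R_i$ be the two smallest of the three distances from $z_i$ to the other points. Call the index $i$ *free* if
$$\delta_i\sqrt{R_i}\ge N^\gamma\rho.$$
At a free point, the other three values leave $g$ undetermined at the resolution of the probe. We will see that the probe then averages to almost zero. The following count is proved in Appendix B.

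**Lemma 8.** *Up to factors $N^{O(\gamma)}$, the sum of $B(\mathbf z)^2$ is at most*

- *$\rho^{-\beta}$ over quadruples with no free index;*
- *$\rho^{-3D}$ over quadruples with at least one index that is not free;*
- *$\rho^{-4D}$ over all quadruples.*

**Proposition 9.** *If $m_1\ge d^{4/3}$, then $\mathbb E\big(\phi(g_1)^\top\Sigma_1^{-1}\phi(g_2)\big)^4\prec h^{-\beta}$.*

*Proof.* Put $F=\phi(g_1)$ and $F'=\phi(g_2)$. These are i.i.d. given $X$ and the first layer.

The quantity $\mathbb EA(F,F')^4$ is increasing in the positive semi-definite form $A$. To see this, expand $(A+A')^4$. Each term is a positive semi-definite kernel evaluated at $(F,F')$, so it has non-negative expectation. By Lemma 3 and Minkowski's inequality, we may therefore treat the three types of form separately.

Type 1 contributes $O(1)$. A form of type 3 is a sum of $N$ terms, each $\prec h^2$, that are independent given $F,F'$. It differs from its conditional mean by $\prec\sqrt Nh^2\le\sqrt d\le h^{-\beta/4}$. This mean is a bounded multiple of an average of forms of type 2.

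For a form of type 2, the fourth moment equals $\sum_{\mathbf z\in\Lambda^4}\mathbb E\,G_{\mathbf z}(\hat K_1)^2$, where
$$G_{\mathbf z}(A)=\rho^{-6}\,\mathbb E_{g\sim\mathcal{GP}(0,A)}\prod_{i=1}^4\Delta_v^n\phi(g)(z_i).$$
This integral involves at most $4(n+1)$ lattice points. Write $G_{\mathbf z}(\hat K_1)=G^0+G^1+G^2$ for the constant term, linear term and remainder of its expansion at $K_1$. Lemmas 4(c), 5(a) and 6(a) give
$$|G^j|\prec(m_1\rho)^{-j/2}B(\mathbf z),\qquad j=0,1,2.\tag{9}$$

Suppose $i$ is free. Expand the other three finite differences, and fix one evaluation point from each, removing duplicates. These points differ from the $z_j$ by at most $n\rho\ll\delta_i$. By Lemma 5(b), the conditional standard deviation of $g(z_i)$ given their values is $\gtrsim N^\gamma\rho$. Their joint covariance with $g(z_i)$ is at least $c\rho^3I$. Lemma 6(b) and (4) thus apply as $z_i$ moves along a segment of length $cN^\gamma\rho$ parallel to $v$. Taking the $n$th difference in $z_i$ gives
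$$|G^0|\prec\rho^{-6}N^{-\gamma n}\le N^{-8}.$$

Now suppose all four indices are free. Before taking differences, $G^1$ is a sum over pairs $j\le k$. Each term is the $(j,k)$ entry of $\hat K_1-K_1$ multiplied by a first partial derivative of the four-point Gaussian integral. Choose $i\notin\{j,k\}$. The first factor does not depend on the $i$th point, and Lemma 6(b) applies to the second. Hence $|G^1|\prec N^{-7}$.

There are $O(N^4)$ quadruples, so these terms can be discarded. For the others, (9) and Lemma 8 give
$$\sum_{\mathbf z}\mathbb E\,G_{\mathbf z}(\hat K_1)^2\prec N^{O(\gamma)}\Big(\rho^{-\beta}+\frac{\rho^{-3D-1}}{m_1}+\frac{\rho^{-4D-2}}{m_1^2}\Big).$$
Recall that $\rho\ge h$. If $D\ge3$, then $m_1\ge h^{-D-1}$, and the last two terms are at most $h^{-2D}$. If $D=2$, then $m_1\ge h^{-8/3}$, and they are at most $h^{-14/3}=h^{-\beta}$. ∎

**Corollary 10.** *Suppose $m_1\ge d^{4/3}$ and $a_2>D/(D+3)$. Then $\hat\Sigma\preceq2\bar\Sigma$ outside a negligible event, and $\mathrm{TV}(P,\bar P)\prec h^{-\beta/2}/m_2$.*

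*Proof.* Apply Lemma 2 to the vectors $\Sigma_1^{-1/2}\psi_j$, using Lemma 4(a). Outside a negligible event, $\hat K_1+\sigma^2I\succeq\Sigma_1/2$, and so $\bar\Sigma\succeq\Sigma_1/4$ by (1).

On this event, condition on $X$ and the first layer, and apply Lemma 2 to $b_k=\bar\Sigma^{-1/2}\phi(g_k)$. Its hypotheses hold by Lemma 4(a). Proposition 9, with the monotonicity shown in its proof, gives $\mathbb E(b_1^\top b_2)^4\prec h^{-\beta}$. ∎

Theorem 1 follows from Proposition 7(d), Corollary 10 and the triangle inequality.

## 4 Lower Bounds on the Width of Each Layer

We now show that neither exponent can be lowered, however large the exponent of the other layer is.

**Theorem 11.** *If $a_1<\alpha_1$ or $a_2<\alpha_2$, then $\mathrm{TV}(P,P_\infty)\to1$.*

### 4.1 Reduction to Widths near the Threshold

Discarding observations cannot increase total variation. Keep only $\lceil N^t\rceil$ of them, where $t<1$ is slightly larger than $\min(a_1/\alpha_1,a_2/\alpha_2)$. This divides both exponents by $t$. We may therefore assume that $m_1\ge d^{4/3}$ and that one of the following holds:

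- **Case A:** $a_1<\alpha_1$ is as close to $\alpha_1$ as we wish, and $a_2>\alpha_2$.
- **Case B:** $a_2<\alpha_2$ is as close to $\alpha_2$ as we wish.

### 4.2 Statistics that Respond to Kinks

Our statistics look for a kink inside a slab of thickness $h$ and radius $r$, where $h\le r\le1/10$. The index $u=(z,O)$ consists of a uniform centre $z\in[1/4,3/4]^D$ and an independent uniform rotation $O$. The first column $\theta$ of $O$ is the normal to the slab. Put
$$p=h(h/r)^{D-1}.$$
A function $g$ is *aligned with $u$* if, for some $a\in[1,2]$,
$$|g(x)-a\,\theta\cdot(x-z)|\le c_0h\qquad\text{whenever }|x-z|\le2r.\tag{10}$$

Consider an affine function whose coefficients are Gaussian, with bounded mean and covariance between $I/2$ and $2I$. It satisfies (10), even with $c_0/2$, with probability $\gtrsim p$. It suffices that its value at $z$ is a small multiple of $h$, its $D-1$ tangential derivatives are small multiples of $h/r$, and its normal derivative lies in $[1,2]$.

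**Lemma 12.** *There are constants $c_0,c_1>0$ such that, for $X$ outside a negligible event, there exist vectors $\ell_u\in\mathbb R^N$ with the following properties.*

*(a) The vectors $b_u=\Sigma^{1/2}\ell_u$ satisfy $|b_u|\lesssim1$ and $\|\mathbb E_ub_ub_u^\top\|\lesssim1/d$.*

*(b) If $g$ is aligned with $u$, then $(\ell_u^\top\phi(g(X)))^2\ge c_1/p$.*

The construction is given in Appendix C. In the rest of this section we condition on $X$, excluding negligible sets of designs.

### 4.3 An Energy Test: The Second Layer for $D\ge4$

In Case B with $D\ge4$, we have $m_2/d\to0$. Take $r=1/10$, and let $Q(y)=\mathbb E_u(\ell_u^\top y)^2$. Let $\bar Q$ be its mean under $P_\infty$. By Lemma 12(a), its variance is $\lesssim1/d$, both under $P_\infty$ and for pure noise $y=\sigma\varepsilon$.

By (1) and Lemma 12(b), these two means differ by
$$\mathbb E_u\ell_u^\top K_2\ell_u\ge\tfrac12\mathbb E_u\mathbb E_w(\ell_u^\top\psi)^2\ge4c$$
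for a constant $c>0$. Choose $\tau$ with $d^{-1/2}\ll\tau\ll m_2^{-1/2}$. Under $P_\infty$, the event $|Q(y)-\bar Q|\le\tau$ has probability tending to one.

Under $P$, write $f=Vf_0$ with $V=|o|/\sqrt{m_2}$. The variable $V$ is independent of $(f_0,\varepsilon)$, has density $\lesssim\sqrt{m_2}$, and tends to one in probability. The function $q(t)=Q(tf_0(X)+\sigma\varepsilon)$ is convex, and $q(0)\le\bar Q-2c$ with probability tending to one.

On this event, if $t\le2$ and $|q(t)-\bar Q|\le\tau$, convexity gives $q'(t)\ge c/2$. Such values of $t$ therefore lie in an interval of length $O(\tau)$. Hence
$$P\big(|Q(y)-\bar Q|\le\tau\big)\lesssim\tau\sqrt{m_2}+o(1)\longrightarrow0.$$
This proves the theorem in this case.

### 4.4 A Kurtosis Test

The remaining cases use the statistic
$$T(y)=\mathbb E_uH_4(\ell_u^\top y;|b_u|^2),\qquad H_4(t;v)=t^4-6vt^2+3v^2.$$
Suppose $y$ is conditionally a centred Gaussian with whitened covariance $\Gamma$. Put
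$$\delta_u=b_u^\top(\Gamma-I)b_u,\qquad S=\mathbb E_u\delta_u^2,\qquad J=\mathbb E_{u,u'}(b_u^\top\Gamma b_{u'})^4.$$
We have $H_4(t;v)=H_4(t;v+\delta)+6\delta(t^2-v-\delta)+3\delta^2$. Orthogonality of Hermite polynomials and Cauchy–Schwarz give
$$\mathbb E[T|\Gamma]=3S,\qquad \operatorname{Var}(T|\Gamma)\le24J+72S\sqrt J.\tag{11}$$

We will use this with covariance $\Sigma$, $\bar\Sigma$ or $\hat\Sigma$, and with $a_2>D/(D+3)$. Let $|\tilde E|$ be the matrix absolute value of $\tilde E$. Lemma 2, Proposition 7 and Corollary 10 give, outside a negligible event,
$$\Gamma\preceq4I+2|\tilde E|,\qquad \|\tilde E\|_F\le d^{1/4}.$$
As in Proposition 9, $J$ is increasing in $\Gamma$. Lemma 12(a) therefore gives $J\lesssim1/d+\|\tilde E\|_F^4/d^2\lesssim1/d$.

It now suffices to find $\tau\gg d^{-1/4}$ such that, over the network and the index $u$,
$$\mathbb P(|\delta_u|\le\tau)\to0.\tag{12}$$
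Indeed, Markov's inequality then gives $S\ge\tau^2/2$ with probability tending to one. By (11) and Chebyshev's inequality, the event $T\ge\tau^2/2$ has probability tending to one under the network, and to zero under $P_\infty$.

To prove (12) we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). If $V_1,\dots,V_m$ are i.i.d., and each interval of length $\lambda$ has probability at most $1-q$ under $V_1$, then each such interval has probability $\lesssim(mq)^{-1/2}$ under their sum. Suppose that
$$\mathbb P(V_1\ge c/p)\gtrsim p,\qquad \mathbb P(V_1\le c/(2p))\ge1/2.\tag{13}$$
Take $\lambda=c/(4p)$, and cover an interval of length $4m\tau$ by intervals of length $\lambda$. This gives
$$\sup_a\mathbb P\Big(\Big|\frac1m\sum_jV_j-a\Big|\le2\tau\Big)\lesssim\tau\sqrt{mp}+\frac1{\sqrt{mp}}.\tag{14}$$
If $1\ll mp\ll\sqrt d$, the right side tends to zero for some $\tau\gg d^{-1/4}$.

### 4.5 The First Layer

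In Case A, Corollary 10 lets us replace $P$ by $\bar P$. Take $r=1/10$. Then $p$ is of order $1/d$, and $1\ll m_1p\ll\sqrt d$. By (6),
$$\delta_u=\frac1{m_1}\sum_j(V_j-\mathbb EV_j)+b_u^\top\tilde Eb_u,\qquad V_j=\ell_u^\top Z_j\ell_u.$$

The function $w_j\cdot\bar x$ is aligned with $u$ with probability $\gtrsim p$. When it is, Lemma 12(b) and Proposition 7(c) give $V_j\ge c_1/(4p)$, outside a negligible event. Also $\mathbb E|V_j|\prec1$. Thus (13) holds.

For the remainder,
$$\mathbb E_u(b_u^\top\tilde Eb_u)^2\lesssim\|\tilde E\|_F^2/d\le d^{-1/2}\ll\tau^2.$$
Together with (14), this proves (12).

### 4.6 The Second Layer for $D=2,3$

In Case B with $D<4$, we may assume $a_2>D/(D+3)$. Take $r=h^{2/3}N^{-\epsilon}$. Then
$$\sqrt d/p=N^{\alpha_2-(D-1)\epsilon},$$
so $1\ll m_2p\ll\sqrt d$ for sufficiently small $\epsilon>0$. Given the first layer, $\delta_u$ is a constant plus the average of the i.i.d. variables $V_k=(\ell_u^\top\phi(g_k))^2$. We verify (13) for them, with probability tending to one over the first layer.

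The conditional mean of $V_k$ is $\lesssim1+\|\tilde E\|\lesssim d^{1/4}\ll1/p$. Markov's inequality gives the second condition in (13).

For the first, let $\mathcal I$ be the set of first-layer neurons whose kinks meet the ball $|x-z|\le2r$. Each neuron belongs to $\mathcal I$ with probability $O(r)$, so $|\mathcal I|\prec m_1r$. On this ball, write
$$g_k=A_{\mathrm{out}}+A_{\mathrm{in}}+q.$$
Here $A_{\mathrm{out}}$ is the affine contribution of the neurons outside $\mathcal I$, and $A_{\mathrm{in}}$ is the linearization at $z$ of the contribution of those in $\mathcal I$.

A neuron in $\mathcal I$ differs from its linearization by $\lesssim|w_j|r$ on the ball. Hence $q(x)\prec r^{3/2}$, and a net of polynomial size gives $\sup|q|\prec r^{3/2}=hN^{-3\epsilon/2}$. The coefficients of $A_{\mathrm{in}}$ are $\prec\sqrt r$.

Given the first layer, $A_{\mathrm{out}}$ is independent of $(A_{\mathrm{in}},q)$. Its coefficients are Gaussian with covariance
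$$\frac2{m_1}\sum_{j\notin\mathcal I}w_jw_j^\top\mathbf 1\{w_j\cdot\bar z>0\},$$
which tends to $I$ in probability. Condition on $(A_{\mathrm{in}},q)$, restricted to the high-probability event that $\sup|q|\le c_0h/2$ and the coefficients of $A_{\mathrm{in}}$ are at most one in absolute value. The observation after (10) shows that $g_k$ is aligned with probability $\gtrsim p$. Lemma 12(b) gives the first condition in (13).

Now (14) gives (12), which completes the proof of Theorem 11. ∎

**Remark 13.** The radius $h^{2/3}$ is the distance over which a second-layer kink stays within $h$ of a hyperplane. The same radius produces the largest term in Lemma 8. This is why the upper and lower bounds meet at the exponent $(5D+4)/6$ in $1/h$.

## 5 Conclusions

We have determined, off the critical lines $a_1=\alpha_1$ and $a_2=\alpha_2$, all polynomial growth rates of the widths for which a ReLU network with two hidden layers has the same marginal likelihood as its GP limit. The first layer is always the more demanding one. It needs more neurons than there are observations once $D>6$, whereas the second layer never does.

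The results concern data drawn from one of the two models, with $D$ and $\sigma$ fixed. The lower bounds do not imply that predictions at a single test point differ. The behaviour on the critical lines, and the thresholds of the inner layers of deeper networks, are not determined here.

## Appendix A. Proofs of the Lemmas Leading to the Upper Bound

**Proof of Lemma 3.** The ridge regression identity states that
$$u(X)^\top\Sigma_1^{-1}u(X)=\min_q\Big\{\|q\|_{K_1}^2+\sigma^{-2}\sum_i(u-q)(x_i)^2\Big\}.\tag{15}$$
Let $\chi$ be a smooth probability density supported in $1\le|v|\le2$. Define the Steklov means $S_t$ by
$$(I-S_t)u=(-1)^n\int\Delta_{tv}^nu\ \chi(v)\,dv.$$
Each $S_t$ is convolution with a dilate of a fixed smooth, compactly supported function. For $t\le1$ it maps $L^2$ to $H^s$ with norm $\lesssim t^{-s}$. Its values on $\Omega$ depend only on values in a fixed cube $\Omega'$.

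Telescope over the scales $t=2^jh\le1$, using
$$S_t-S_{2t}=S_t(I-S_{2t})-S_{2t}(I-S_t).$$
This shows that $S_hu$ agrees on $\Omega$ with a function of $H^s$ norm
$$\lesssim\|u\|_{L^2(\Omega')}+\sum_tt^{-s}\|(I-S_t)u\|_{L^2(\Omega')}.$$
Use this function in (15), by (F1). Cauchy–Schwarz over the scales and Jensen's inequality over $v$ give forms of types 1 and 3, together with the forms $\rho^{-D-3}\int_{\Omega'}(\Delta_v^nu)^2$. Each of the latter is an average of forms of type 2 over translations of the lattice. ∎

**Proof of Lemma 4.** (a) We use a discrete counterpart of the Besov space estimates for $u\mapsto|u|$ (Bourdaud and Meyer, 1991). Along a lattice line, let $u_k=u(x+kv)$ and $s_k=u_{k+1}-u_k$, where $k$ takes $O(1/\rho)$ values. Define the seminorm
$$[u]^2=\max_ks_k^2+\sup_{k_1<k_2<\cdots}\sum_i(s_{k_{i+1}}-s_{k_i})^2.$$

Call $k$ a crossing if exactly one of $u_k,u_{k+1}$ is positive. Slopes at consecutive crossings have opposite signs, so the sum of $s_k^2$ over all crossings is at most $[u]^2$. If neither $k$ nor $k+1$ is a crossing, the second difference of $\phi(u)$ at $k$ is $\lesssim|s_{k+1}-s_k|$. If $j\in\{k,k+1\}$ is a crossing, it is $\lesssim|s_{k+1}-s_k|+|s_j|$. Since $\Delta_v^n$ is a fixed combination of shifts of $\Delta_v^2$,
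$$\sum_k\big(\Delta_v^n\phi(u)(x+kv)\big)^2\lesssim[u]^2.\tag{16}$$

For $u=w\cdot\bar x$ and $u=\psi$, the slopes are monotone, so $[u]\lesssim|w|\rho$. For $u=\psi$, moreover, $s_k=s_l$ unless the kink meets a segment of length $O(|k-l|\rho)$. Thus
$$\mathbb E(s_k-s_l)^2\lesssim\rho^3|k-l|.$$
This is also the variance of $s_k-s_l$ for $u=g$. For $u=g_1$, the conditional variance is an average of $m_1$ such squares, each $\prec\rho^2$. It is therefore $\prec\rho^3|k-l|+\rho^2/m_1\lesssim\rho^3|k-l|$ for $k\ne l$. Taking the maximum over pairs gives $[g],[g_1]\prec\rho$, and hence $[g+\sqrt t\xi\psi]\prec\rho$.

There are $O(\rho^{1-D})$ lines, so by (16) each form of type 2 is $\prec\rho^{-D}\le d$ at $F$. A form of type 3 has conditional mean $\prec d$ given $F$, and independent summands $\prec1$. It is $\prec d$ by (2). The form of type 1 is $\prec1$. Lemma 3 proves (a).

(b, c) If $u$ has constant sign on the probe, then $|\Delta_v^n\phi(u)|$ is bounded by a multiple of the largest second difference of $u$ there. Otherwise, both $|\Delta_v^n\phi(u)(x)|$ and $|u(x)|$ are bounded by a multiple of the largest first difference. Thus, outside a negligible event,
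$$|\Delta_v^n\phi(g)(x)|\le N^\epsilon\big(\rho^{3/2}+\rho\,\mathbf 1\{|g(x)|\le N^\epsilon\rho\}\big).\tag{17}$$
For $u=g+\sqrt t\xi\psi$, the same holds with an additional term $N^\epsilon\rho$ when the kink of $\psi$ meets the probe's segment. That event has probability $O(\rho)$, and $u(x)$ has a bounded density. This proves (b).

For (c), expand the product of (17) over the four points. For $t\ge\rho$, inequality (1) gives
$$\mathbb P\big(\max_{i\in S}|g(z_i)|\le t\big)\lesssim\mathbb E\exp\Big(-\sum_{i\in S}\frac{g(z_i)^2}{2t^2}\Big)=\det(I+t^{-2}K_1[S])^{-1/2}\lesssim(t/\rho)^{|S|}\pi_S.$$
Take $t=N^\epsilon\rho$. ∎

**Proof of Lemma 5.** We begin with (b). Let $z'$ be the nearest neighbour of $z$. Take a smooth $\zeta$, supported in the open unit ball, with $\zeta(0)=1$, and set
$$q(x)=\frac{(x-z')\cdot(z-z')}{\delta}\ \zeta\Big(\frac{x-z}R\Big).$$
Then $q(z)=\delta$, and $q$ vanishes at the other points. Its Lipschitz constant is $O(1)$, and by scaling $\|q\|_{H^s}\lesssim R^{1+D/2-s}=R^{-1/2}$. The conditional standard deviation is at least $q(z)/\|q\|_{K_1}$, so (F1) proves the first claim. On a $\rho$-separated set, every diagonal entry of $K_1^{-1}$ is therefore $\lesssim\rho^{-3}$, which proves the second.

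For (a), $\psi^\top K_1^{-1}\psi$ is the smallest squared RKHS norm of an interpolant. We build an interpolant one point at a time, starting from a function that is constant on the region and keeping its Lipschitz constant $O(|w|)$. If the next point is at distance $\delta$ from the earlier ones, the current error there is $O(|w|\delta)$. By the assumption on triples, all earlier points except the nearest are at distance at least $R=\max(\delta,\rho/2)$. We can therefore correct the error by adding an $O(|w|)$ multiple of $q$. The final norm is $\lesssim|w|\rho^{-1/2}$.

Finally, $b=K_1^{-1/2}\psi$ satisfies $\mathbb Ebb^\top=I$ and $|b|^2\prec1/\rho$. The bound on $\hat K_1$ follows from (2). ∎

**Proof of Lemma 6.** On the given range, each $\Theta$-derivative of the density of $\mathcal N(0,\Theta)$ is bounded by a constant times the density of $\mathcal N(0,5I)$. Homogeneity of $H$ gives (a).

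For (b), put $\Theta(t)=\Gamma_0^{-1/2}\Gamma(t)\Gamma_0^{-1/2}$. This matrix is bounded, and $\|\Theta^{(k)}\|\lesssim NL^{-k}$. Applying (3) entrywise on subintervals of length $LN^{-1/k}$ gives $\|\Theta^{(j)}\|\lesssim N^{j/k}L^{-j}$. Since $k$ is arbitrary, $\|\Theta^{(j)}\|\prec L^{-j}$. Part (a) and the chain rule prove the claim. A partial derivative with respect to an entry of $\Gamma$ costs a further factor $\|\Gamma_0^{-1}\|\lesssim N$. ∎

## Appendix B. Counting Quadruples of Probes

**Proof of Lemma 8.** We suppress factors $N^{O(\gamma)}$, including those that arise from sums over dyadic scales.

*Determinants.* By the Schur complement formula, adding a point $z$ to $S$ multiplies $\pi_S^{-2}$ by
$$1+\min_c\Big\{\rho^{-2}\Big|\bar z-\sum_{j\in S}c_j\bar z_j\Big|^2+|c|^2\Big\}.\tag{18}$$
For empty $S$, this is at least $\rho^{-2}$. Otherwise it is $\gtrsim1+\rho^{-2}\operatorname{dist}(z,\operatorname{aff}(z_j)_{j\in S})^2$, and it is at most $2+\rho^{-2}\min_{j\in S}|z-z_j|^2$. In particular, the subsets with $|S|\le2$ contribute $O(1)$ to $B$.

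Order a quadruple so that $z_1,z_2$ realize its diameter and $z_3$ is at least as far as $z_4$ from their line. Up to factors of two, fix
$$H_j=1+\rho^{-1}\operatorname{dist}\big(z_j,\operatorname{aff}(z_1,\dots,z_{j-1})\big),\qquad j=2,3,4.$$
Then $H_2\gtrsim H_3\gtrsim H_4$ and $\pi_{[4]}\lesssim\rho/(H_2H_3H_4)$.

Suppose $z_3$ and $z_4$ are each within $k\rho$ of $\{z_1,z_2\}$, where $k\gtrsim1$. The numbers of successive choices for the four points are, up to constants, at most
$$\rho^{-D},\qquad H_2^D,\qquad kH_3^{D-1},\qquad kH_3H_4^{D-2}.$$
Over this class, therefore,
$$\sum\rho^{-4}\pi_{[4]}^2\lesssim\rho^{-D-2}\,k^2\,H_2^{D-2}H_3^{D-2}H_4^{D-4}.\tag{19}$$

*No free index.* Let $R=H_2\rho$. Since $R_i\ge\delta_i$, every point has a neighbour within $(N^\gamma\rho)^{2/3}$. If the diameter exceeds four times this distance, the points form two pairs. In that case each $R_i$ is comparable to $R$, so each pair has diameter $\lesssim N^\gamma\rho R^{-1/2}$. Otherwise $R\lesssim N^\gamma\rho R^{-1/2}$. In both cases we may take
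$$k=CN^\gamma\min(R/\rho,\ R^{-1/2})\lesssim N^\gamma\rho^{-1/3},$$
and every point is within $k\rho$ of another.

The number of such quadruples is $\lesssim\rho^{-D}(R/\rho)^Dk^{2D}\lesssim\rho^{-2D}$. This handles $|S|\le2$. For $|S|=3$, the upper bound on (18) gives $\pi_S\lesssim k\pi_{[4]}$, and so $\rho^{-3/2}\pi_S\lesssim\rho^{-2}\pi_{[4]}$.

It remains to bound (19). Since $H_3,H_4\lesssim k$, it is at most
$$\rho^{-D-2}(R/\rho)^{D-2}\,k^{\max(D,\,2D-4)}.$$
This expression increases for $R\le\rho^{2/3}$ and is non-increasing afterwards. Its value at $R=\rho^{2/3}$ is $\rho^{-\beta}$. This proves the first claim.

*Other quadruples.* We show that every set $\mathcal A\subset\Lambda^4$ satisfies
$$\sum_{\mathbf z\in\mathcal A}B(\mathbf z)^2\lesssim|\mathcal A|+\rho^{-3D}.\tag{20}$$
The term $\rho^{-4}\pi_{[4]}^2$ is $O(1)$ unless $H_2H_3H_4\le1/\rho$. In the latter case, (19) with $k=H_2$ is at most
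$$\rho^{-D-2}(H_2H_3H_4)^D\le\rho^{-2D-2}\lesssim\rho^{-3D}.$$
For a triple $S$, define $H_2,H_3$ in the same way within $S$. The term $\rho^{-3}\pi_S^2$ is $O(1)$ unless $H_2H_3\le\rho^{-1/2}$. Allowing the fourth point to be arbitrary, these exceptional terms sum to at most
$$\rho^{-2D-1}H_2^{D-1}H_3^{D-3}\lesssim\rho^{-3D}.$$
This proves (20). Taking $\mathcal A=\Lambda^4$ gives the third claim.

Finally, suppose $i$ is not free, and let $\delta=\delta_i+\rho$ and $R=R_i+\rho$. Then $\delta\sqrt R\lesssim N^\gamma\rho$. At each dyadic scale, the number of quadruples is
$$\lesssim\rho^{-2D}(\delta/\rho)^D(R/\rho)^D\lesssim\rho^{-3D}R^{D/2}\lesssim\rho^{-3D}.$$
The second claim follows from (20). ∎

## Appendix C. Construction of the Test Statistics

**Proof of Lemma 12.** We first turn a data vector into a function. Partition $\Omega$ into equal cubes of side between $c_0h/2$ and $c_0h$. On each cube, let $\Pi y$ be the least squares polynomial of degree at most $D+3$.

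Each cube contains on average of order $h^{-3}$ inputs. By (2), outside a negligible event, the empirical and Lebesgue squared norms of these polynomials agree within a factor of two on every cube. Consequently $\|\Pi y\|_{L^2}^2\le2|y|^2/N$. On each cube, $\Pi$ also reproduces polynomials and has supremum-norm operator norm at most a constant $C_D$, independent of $c_0$.

Since $s>D/2$, local polynomial approximation (Dupont and Scott, 1980) gives a supremum error $\lesssim h^{s-D/2}|f|_{H^s(\mathcal Q)}$ on each cube $\mathcal Q$. Summing squares over the cubes,
$$\|\Pi f(X)-f\|_{L^2(\Omega)}\lesssim h^s\|f\|_{H^s}.\tag{21}$$

Choose a smooth $\omega$, supported in $[-1,1]$, whose moments of orders $0,\dots,D$ vanish and which satisfies $\int_0^\infty t\,\omega(t)\,dt=1$. Such a function exists because $\max(t,0)$ is not a polynomial. Let $\zeta$ be a smooth probability density supported in the unit ball of $\mathbb R^{D-1}$. In the coordinates $(t,x_\perp)=O^\top(x-z)$, define
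$$e_u(x)=h^{-s}(hr^{D-1})^{-1/2}\,\omega(t/h)\,\zeta(x_\perp/r),\qquad \ell_u^\top y=\int e_u\,\Pi y.$$

(a) We have $|\hat\omega(t)|\lesssim\min(1,|t|)^{D+1}$. Hence $\|e_u\|_{L^2}\lesssim h^{-s}$ and $\|e_u\|_{H^{-s}}\lesssim1$. For a fixed frequency $\xi$, the average of $|\hat\zeta(r\xi_\perp)|^2$ over rotations is $\lesssim(r|\xi|)^{1-D}$. Therefore
$$\mathbb E_O|\hat e_u(\xi)|^2\lesssim h^{D-2s}\min(1,h|\xi|)^{2D+2}(h|\xi|)^{1-D}\le h^D\min(h^{-2s},|\xi|^{2s}).$$
Averaging over $z$ and using Plancherel's theorem gives, for any function $q$,
$$\mathbb E_u\Big(\int e_uq\Big)^2\lesssim d^{-1}\min\big(h^{-2s}\|q\|_{L^2}^2,\ \|q\|_{H^s}^2\big).\tag{22}$$

Let $a\in\mathbb R^N$ be a unit vector and put $c=\Sigma^{-1/2}a$. Then $\Sigma^{1/2}a=f(X)+\sigma^2c$, where $f=\sum_ic_iK_2(\cdot,x_i)$ and $\|f\|_{K_2}^2+\sigma^2|c|^2=1$. By (F2), (21) and $N^{-1/2}=h^s$, we can write on $\Omega$
$$\Pi\Sigma^{1/2}a=q_1+q_2,\qquad \|q_1\|_{H^s}\lesssim1,\quad \|q_2\|_{L^2}\lesssim h^s.$$
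Since $b_u^\top a=\int e_u(q_1+q_2)$, the norm bounds on $e_u$ give $|b_u^\top a|\lesssim1$, and (22) gives $\mathbb E_u(b_u^\top a)^2\lesssim1/d$.

(b) Suppose (10) holds, and put $q(x)=\phi(a\,\theta\cdot(x-z))$. On each cube that meets the support of $e_u$, both $q$ and $\phi(g)$ are within $O(c_0h)$ of the same constant. Thus $|\Pi\phi(g(X))-q|\le Cc_0h$ there, with $C$ independent of $c_0$. Integrating against $e_u$,
$$\ell_u^\top\phi(g(X))\ge h^{-s}(hr^{D-1})^{-1/2}\,h^2r^{D-1}\,(\sqrt2-C'c_0)=p^{-1/2}(\sqrt2-C'c_0).$$
Choose $c_0$ so that $C'c_0\le1$. ∎
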